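\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Instance-optimal bounds on inferring unweighted trees\\ and bounded-degree hyperbolic graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares algorithms that infer a hidden tree from distance queries with the best algorithm that is given the tree and its weights, and only has to find which node is which.
When every node of an unweighted tree can be queried, a deterministic algorithm is shown to be within an absolute constant factor of this benchmark on every tree.
When only leaves can be queried and the degree is bounded, the factor is constant for unit weights and $O(\log W)$ for integer weights up to $W\ge2$, which is optimal for $W\le\sqrt n$.
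Hein's algorithm, with an order and tie-breaking that ignore the weights, loses a factor of $\Theta(\log n)$ even for unit weights.
A constant factor is also obtained for unweighted graphs of bounded degree and bounded Gromov hyperbolicity in which every node can be queried.
In each setting, an explicit formula gives the query complexity of each individual instance up to a constant factor.
\end{abstract}

\section{Introduction}
In tree inference, an algorithm asks for the distances between pairs of leaves of a hidden tree and must recover the tree. The problem comes from phylogenetics. A variant in which any node can be queried, and distances are hop counts, models the discovery of communication networks.

For $n$ leaves and degree at most $k$, the worst case is $\Theta(nk\log_k n)$ queries. Gardiner, Andrew, Gan, Honorio and Umboh~\cite{gardiner} showed that Hein's algorithm~\cite{hein} attains this bound and does better on unbalanced trees. They asked whether it is instance optimal, in the following strong sense. Let $\OPT(T)$ be the number of queries needed by an algorithm that already knows $T$ and only has to match the labels to its leaves. Does Hein's algorithm use $O(\OPT(T))$ queries on every $T$?

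This paper shows that it does not, but that another algorithm does when the degree is bounded and distances are hop counts. That algorithm inserts the nodes in order of distance from a root, and always compares a new node with the most recently inserted candidate. The results are as follows.
\begin{enumerate}
\item For unweighted trees in which every node can be queried, the algorithm uses $O(\OPT(T))$ queries. The constant is absolute and no degree bound is needed (Theorem~\ref{thm:nodes}).
\item For leaf queries and bounded degree, $\OPT(T)=\Theta(n+\Phi(T))$ for all positive real weights, where $\Phi$ is an explicit sum (Theorem~\ref{thm:formula}). For integer weights up to $W\ge 2$, the algorithm is within a factor $O(\log W)$ of $\OPT$ (Theorem~\ref{thm:leaves}). No algorithm has a better ratio in the range $W\le\sqrt n$, even on binary trees (Theorem~\ref{thm:weights}).
\item Hein's algorithm, with an order and tie-breaking that ignore the weights, needs $\Omega(n\log n)$ queries on some unit-weight binary trees with $\OPT=O(n)$ (Theorem~\ref{thm:hein}).
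\item One deterministic algorithm infers every connected unweighted graph $G$ from queries on its nodes, and uses $O_{k,\delta}(\OPT(G))$ queries whenever $G$ is $\delta$-hyperbolic with degree at most $k$. For these graphs $\OPT(G)$ also has an explicit formula, and is $O_{k,\delta}(n\log n)$ (Theorem~\ref{thm:graphs}).
\end{enumerate}

Earlier lower bounds concern the worst case. The $\Omega(nk\log_kn)$ bound is due to~\cite{king} for deterministic algorithms, following work on triplet queries in~\cite{brodal}. The closest result to the lower bounds here is that of Bastide and Groenland~\cite{bg}, who proved it for randomized algorithms by hiding the labels of one balanced tree. They also gave a layer-by-layer $O(n\log n)$ algorithm for bounded degree and bounded chordality. For bounded degree and bounded treelength, the $O(n\log^2n)$ bound of~\cite{bg2} was improved to $O(n\log n)$ in~\cite{kn}. Bounded treelength implies bounded hyperbolicity~\cite{chepoi}, so the fourth result extends this bound to a wider class, which includes balls in regular tilings of the hyperbolic plane, and makes it optimal on each member. For general graphs of bounded degree, see~\cite{kmz,bur}.

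Competing with an algorithm that knows the input up to relabelling was studied for other problems in~\cite{abc,gkn,bgn}. The competitor there must be correct on all inputs. Here it need only be correct on the tree or graph it was given, which makes it harder to match.

\section{Preliminaries}
\subsection{Problem definition}
An \emph{instance} is a connected graph with positive edge weights and a set $X$ of $n$ \emph{visible} nodes. In a \emph{leaf instance}, the graph is a tree without degree-2 nodes and $X$ is its set of leaves. In a \emph{node instance}, all weights are 1 and all nodes are visible. Instances in which all distances between distinct visible nodes are equal have no labels to identify, and are excluded throughout.

A \emph{labelling} is a bijection $\pi:\{1,\dots,n\}\to X$. The query $(i,j)$ returns $d(\pi(i),\pi(j))$, and the task is to output the distances between all pairs of labels. For both kinds of instance these distances determine the labelled graph; for leaf instances this is the uniqueness of the tree representing a tree metric~\cite{buneman}.

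\begin{definition}
A \emph{competitor} for an instance $I$ is a randomized algorithm that is given $I$, including its weights, and is correct with probability at least $2/3$ when $\pi$ is uniformly random. Its \emph{cost} is its expected number of queries. $\OPT(I)$ is the infimum of the costs of competitors.
\end{definition}

Algorithms 1 and 2 below are not given $I$. They are deterministic, and their bounds hold for every labelling.

\subsection{Anchor calculations}
Fix a root $r\in X$. The \emph{depth} of $x$ is $|x|=d(r,x)$, and a \emph{layer} is the set of visible nodes of one depth. Write
\[
(x|y)=\frac{|x|+|y|-d(x,y)}{2}.
\]
In a tree, this is the depth of the lowest common ancestor $x\wedge y$, called the \emph{meet}. The meet is the anchor point of $x$ on the path from $r$ to $y$, that is, the point of that path closest to $x$. Once depths are known, it costs one query.

A \emph{branch} at a node $v$ of a rooted tree is the set of visible nodes in the subtree of one child of $v$. A \emph{fork} is an unordered pair $\{A,B\}$ of distinct branches at the same node. It is \emph{trivial} if $|A|=|B|=1$.

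Suppose that a rooted tree has at most $n$ childless nodes, and that each other node $v$ has $c_v\le k$ children. Then $\sum_v(c_v-1)<n$. Hence the tree has at most $kn/2$ forks, and at most $\prod_vc_v!\le k^n$ automorphisms.

\subsection{The query algorithm}
The following algorithm applies to leaf instances, and to node instances that are trees.

\paragraph{Algorithm 1.} Take label 1 as the root $r$ and query all depths. Order the visible nodes by non-decreasing depth, breaking ties by label. Insert each $x\ne r$ in this order, as follows.
\begin{enumerate}
\item Set $a=r$, and let the candidate set $Y$ consist of all earlier nodes other than $r$.
\item While $Y\neq\emptyset$, let $y$ be its most recent member, query $d(x,y)$ and set $a=x\wedge y$. Keep in $Y$ only the nodes that are strictly below $a$ and are not in the same branch at $a$ as $y$. In a node instance, leave the loop if $|a|=|x|-1$.
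\item Attach $x$ at $a$ by an edge of weight $|x|-|a|$, subdividing an edge if necessary.
\end{enumerate}

The point $a$ is always an ancestor of $x$ and never moves up. Every discarded node meets $x$ at or above $a$. So when the loop ends, $a$ is the deepest ancestor of $x$ in the current tree, and the algorithm is correct.

An \emph{alternation} of a fork $\{A,B\}$ is a pair $(y,x)$, one from each branch, such that $y$ immediately precedes $x$ in the order restricted to $A\cup B$. Counting alternations is the pairwise analysis of move-to-front lists~\cite{bm}.

\begin{lemma}\label{lem:alt}
If step 2 queries $d(x,y)$ and this is not the last query for $x$, then $(y,x)$ is an alternation.
\end{lemma}
\begin{proof}
By induction, $Y$ always consists of the earlier nodes in some of the branches at $a$, and these include the branch of $x$. If $y$ is an ancestor of $x$, any inserted node strictly below $y$ would be a more recent candidate. So there is none, and the query is the last. Otherwise, let $A\ni x$ and $B\ni y$ be the branches at $x\wedge y$. Just before the query, all earlier nodes of $A\cup B$ are in $Y$, so $y$ is the most recent of them.
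\end{proof}

\subsection{Complexity}
For a rooted tree and a partition $\mathcal P$ of its visible nodes, define
\[
\Phi(\mathcal P)=\sum_{\text{non-trivial forks }\{A,B\}}\ \sum_{C\in\mathcal P}\min\{|A\cap C|,|B\cap C|\}.
\]
Let $\Phi_r$ be the value for the partition into layers from $r$, and let $\Phi(T)=\max_{r\in X}\Phi_r$. Thus a fork is expensive only to the extent that both branches have visible nodes at the same depths.

If a class $C$ is an interval of the order, then $\{A,B\}$ has at most $2\min\{|A\cap C|,|B\cap C|\}$ alternations inside $C$. A trivial fork has one alternation in all. Hence, if every class is an interval and every node has at most $k$ children,
\begin{equation}\label{eq:inside}
\#\{\text{alternations with both nodes in one class}\}\le 2\Phi(\mathcal P)+kn/2 .
\end{equation}

\section{Lower bounds for each instance}
\subsection{Exchanging two labels}
The first two bounds compare labellings that differ by one exchange, in the manner of the relational adversary method~\cite{aaronson}.

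\begin{lemma}\label{lem:linear}
Every instance has $\OPT\ge n/144$.
\end{lemma}
\begin{proof}
Since the distances are not all equal, there are $a,b\in X$ whose exchange changes some distance. Consider a competitor of cost $Q$. A run that never queries $a$ or $b$ is also a run for the exchanged labelling, and is wrong on at least one of the two. So $a$ or $b$ is queried with probability at least $1/3$.

When a label is first queried, its node is uniform among the nodes not yet queried. The first $6Q$ queries therefore involve $a$ or $b$ with probability at most $24Q/n$. More than $6Q$ queries are made with probability at most $1/6$. Hence $1/3\le 24Q/n+1/6$.
\end{proof}

\begin{lemma}\label{lem:swap}
Every instance $T$ that is a tree has $\OPT(T)\ge\Phi(T)/12$.
\end{lemma}
\begin{proof}
Fix a root, a competitor and a non-trivial fork $\{A,B\}$. Let $a\in A$ and $b\in B$ lie in the same layer. For a visible node $c\notin\{a,b\}$, the distances $d(a,c)$ and $d(b,c)$ differ exactly when $c\in A\cup B$. Such a node exists because the fork is non-trivial. Call a query \emph{critical} if it joins $\{a,b\}$ to $(A\cup B)\setminus\{a,b\}$.

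Fix the random bits, and pair each labelling with the one obtained by exchanging $a$ and $b$. The same pairs of labels are critical in both, and all other queries have the same answers. If no critical query is made, the two outputs agree, so one is wrong. Otherwise the first critical query is the same in both runs, and in one of them it joins $a$ to $B$ or $b$ to $A$. Say that $(a,b)$ is \emph{covered} if some query joins $a$ to $B$ or $b$ to $A$. Averaging gives
\[
\Pr[(a,b)\text{ is covered}]\ge \tfrac12-\tfrac13=\tfrac16 .
\]

Give each such pair in layer $C$ the weight $1/\max\{|A\cap C|,|B\cap C|\}$. The total weight is $\sum_C\min\{|A\cap C|,|B\cap C|\}$. A query between $A$ and $B$ covers weight at most 1 through each of its two ends. So the expected number of queries between $A$ and $B$ is at least $1/12$ of the total weight. Each query joins the two branches of at most one fork, and summing over forks gives the result.
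\end{proof}

\subsection{Allowing side information}
For weighted trees and for graphs, a lower bound is needed that survives when the competitor learns extra bits. The proof below counts wrong predictions, much as~\cite{bg} counts negative answers.

Let $R$ be a rooted tree with $n$ visible nodes and at most $K$ children per node. Let $\mathcal P$ partition the visible nodes so that no node is a proper ancestor of another in its class. Assign $|C|$ labels to each class $C$, and let $\pi$ be uniform among the labellings that respect this assignment. A \emph{strategy} is a deterministic adaptive procedure that knows all of this except $\pi$. It may ask \emph{meet questions}, which return the node $\pi(i)\wedge\pi(j)$, and arbitrary yes/no questions about $\pi$.

\begin{lemma}\label{lem:side}
If a strategy outputs $\pi$ after at most $q$ questions with probability at least $1/2$, then $\Phi(\mathcal P)\le 8K(n+q)$.
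\end{lemma}
\begin{proof}
With $A$ ranging over the branches at $v$, let
\[
\Lambda=\sum_{C\in\mathcal P}\ \sum_{v\text{ with children}}\Big(\sum_A|A\cap C|-\max_A|A\cap C|\Big).
\]
If $n_1\ge n_2\ge\cdots$, then $\sum_{i<j}\min\{n_i,n_j\}=\sum_j(j-1)n_j$. Hence $\Phi(\mathcal P)\le K\Lambda$.

Fixing the string of yes/no answers in advance gives at most $2^q$ strategies that ask only meet questions. Each can be made to stop after at most $q$ questions, whatever the answers. Every labelling found by the original strategy within $q$ questions is found by one of these. Consider one of them.

Run it on a map $\tau$ that sends each label independently to a uniform member of its class. Since $m!\ge(m/e)^m$, each labelling is at most $e^n$ times as likely under $\pi$ as under $\tau$. Generate $\tau(i)$ by a walk down from the root. The walk stops on reaching its class $C$. Until then it moves to a child with probability proportional to the number of members of $C$ in that child's subtree. The \emph{risk} of a step is one minus the largest of its transition probabilities. If $\tau$ is a bijection, the risks of all steps of all walks sum to $\Lambda$.

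Reveal the steps only when needed. A \emph{bet} is a prediction of a step, made just before it is revealed. Given the past, a bet on a step of risk $\varepsilon$ is lost with probability at least $\varepsilon$. To answer a meet question, follow the two walks from the root until they separate or one stops. At each common node where neither stops, do the following.
\begin{itemize}
\item If both next steps are unrevealed, reveal the one of smaller risk without a bet.
\item If exactly one is now unrevealed, bet that it agrees with the other, and reveal it.
\end{itemize}
At most one bet is lost per question. When the strategy stops, bet on all remaining steps according to its output, or arbitrarily if the output is already contradicted.

Each step revealed without a bet is followed by a bet of at least the same risk. So if $\tau$ is a bijection and the output is correct, the bets have total risk at least $\Lambda/2$, and at most $q$ are lost. Now take the product, over all bets, of $e^{\varepsilon/2}$ for a bet won and $e^{\varepsilon/2}/2$ for a bet lost. Each factor has conditional expectation at most $(1-\varepsilon/2)e^{\varepsilon/2}\le1$, so the product has expectation at most 1. By Markov's inequality,
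\[
\Pr[\tau\text{ is a bijection and is output}]\le 2^qe^{-\Lambda/4}.
\]
Combining the three factors gives $1/2\le 2^q\cdot e^n\cdot2^qe^{-\Lambda/4}$, whence $\Lambda\le8(n+q)$.
\end{proof}

\section{Upper bounds for trees}
\subsection{Unweighted trees with all nodes visible}
\begin{theorem}\label{thm:nodes}
On every node instance $T$ that is a tree, Algorithm 1 uses at most $2n+3\Phi(T)\le324\,\OPT(T)$ queries. In particular, $\OPT(T)=\Theta(n+\Phi(T))$ with absolute constants.
\end{theorem}
\begin{proof}
The depth queries and the last query for each node number at most $2n$. By Lemma~\ref{lem:alt} and the stopping rule, every other query is an alternation $(y,x)$ with $|x|\ge|x\wedge y|+2$. Trivial forks have no such alternations.

Consider a non-trivial fork $\{A,B\}$ at depth $g$, and let $\phi$ be its contribution to $\Phi_r$. Both branches meet the layer of depth $h$ exactly when $g<h\le H$, for some $H$. Hence $H-g\le\phi$. At most $2\phi$ alternations lie within layers. In any other alternation, $x$ is the first node of $A\cup B$ in its layer and $|y|=|x|-1\le H$. There are at most $H-g$ of these. So the fork accounts for at most $3\phi$ queries. Lemmas~\ref{lem:linear} and~\ref{lem:swap} complete the proof.
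\end{proof}

\subsection{Leaf queries with integer weights}
\begin{theorem}\label{thm:leaves}
Let $T$ be a leaf instance of degree at most $k$, whose weights are positive integers with sum at most $Wn$ for an integer $W$. Then Algorithm 1 uses
\[
O\big(k\,\OPT(T)+nk\log(kW)\big)
\]
queries. If all weights are 1, it uses at most $24\,\OPT(T)+O(nk)$ queries.
\end{theorem}
By Lemma~\ref{lem:linear}, the ratio to $\OPT$ is $O(\log W)$ for fixed $k$ and $W\ge2$. The algorithm is told neither $k$ nor $W$.
\begin{proof}
For an integer $b\ge1$, let $\mathcal P_b$ consist of $\{r\}$ and the \emph{bands} of other leaves with equal $\lfloor|x|/b\rfloor$. The \emph{height} of a branch at $v$ is the greatest distance from $v$ to one of its leaves.

Consider a fork at $v$ whose smaller height is $H$. In an alternation $(y,x)$ between different bands, $y$ is the last node of the fork in its band, and $|v|<|y|\le|v|+H$. So there are at most $H/b+2$ such alternations.

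At each node with children, mark one child whose branch is tallest. The height of an unmarked branch is the length of the path that enters it and then follows marked children. These paths are edge-disjoint. Every fork contains an unmarked branch, and every branch is in at most $k$ forks. So the values $H$ sum to at most $kWn$. By Lemma~\ref{lem:alt} and~\eqref{eq:inside}, the number of queries is at most
\begin{equation}\label{eq:bands}
2\Phi(\mathcal P_b)+kWn/b+O(nk).
\end{equation}
For unit weights, take $W=2$ and $b=1$, and apply Lemma~\ref{lem:swap}.

In general, take $b=W$. A competitor of cost $Q$ is correct within $6Q$ queries with probability at least $1/2$. Fix its random bits and the assignment of labels to the classes of $\mathcal P_W$ so that this remains true. A strategy can learn all depths with $n\lceil\log_2W\rceil$ yes/no questions. It can then answer each query of the competitor with one meet question. A correct output determines $\pi$ up to an automorphism of the rooted tree, which $\lceil n\log_2k\rceil$ more yes/no questions identify. Lemma~\ref{lem:side} gives $\Phi(\mathcal P_W)=O(kQ+nk\log(kW))$, and~\eqref{eq:bands} gives the result.
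\end{proof}

\subsection{The complexity of a tree with real weights}
The next bound is on a competitor, which knows $T$. Its second phase uses halving in the way Fredman~\cite{fredman} used it for sorting.

\begin{theorem}\label{thm:formula}
Every leaf instance $T$ of degree at most $k$ satisfies
\[
\max\{n/144,\ \Phi(T)/12\}\le\OPT(T)\le2\Phi(T)+O(nk\log k).
\]
\end{theorem}
\begin{proof}
Only the upper bound remains. Take label 1 as the root, query all depths, and run the insertions of Algorithm 1 on each layer separately. By Lemma~\ref{lem:alt} and~\eqref{eq:inside}, this costs at most $2\Phi(T)+O(nk)$ queries.

Let $\Gamma$ be the set of labellings of $T$ consistent with all answers so far. There are $n$ choices for the root. Given the root, the labelling of each layer $C$ is known up to an automorphism of the rooted subtree that it spans, which leaves at most $k^{|C|}$ choices. So $|\Gamma|\le nk^n$ at this stage.

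Now build the whole tree $S$ by insertion, starting from two labels. Each member of $\Gamma$ determines the point of $S$ at which the next leaf $x$ attaches. Choose a median point $p$, so that each component of $S-p$ contains this point for at most half of $\Gamma$. No leaf attaches at a leaf of $S$, so there are between 2 and $k$ components. Query $x$ against one leaf $y$ in each.

If $x$ attaches at $p$, the values $d(x,y)-d(p,y)$ all equal the weight of the new edge, and $x$ is inserted. Otherwise exactly one value is smaller than the rest. It identifies the component where $x$ attaches, so $|\Gamma|$ is at least halved, and the step is repeated. There are at most $n+\log_2(nk^n)$ steps in all, each of at most $k$ queries.
\end{proof}

\subsection{Tightness in the weights}
\begin{theorem}\label{thm:weights}
Let $W\ge4$ be a power of two, and let $n\ge W^2$ be a multiple of $W$. Suppose that a randomized algorithm is correct with probability at least $2/3$ on every labelled leaf instance with $n$ leaves, degree 3 and weights in $\{1,\dots,W\}$. Then on some such instance $T$, its expected number of queries is $\Omega(\log W)\cdot\OPT(T)$.
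\end{theorem}
\begin{proof}
Take a degree-3 caterpillar with $n/W$ leaves. Make each of them the root of a complete binary tree with $W$ leaves, called a \emph{block}. Let $T_0$ be this tree with unit weights. Each block not containing $r$ contributes $(W/2)(\log_2W-1)$ to $\Phi_r$. So $\OPT(T_0)=\Omega(n\log W)$.

Form $T$ by giving the leaf edges independent uniform weights in $\{1,\dots,W\}$. A competitor for $T_0$ can simulate a uniformly labelled $T$: it draws a weight $w_i$ for each label and adds $w_i+w_j-2$ to each answer. So the given algorithm uses $\Omega(n\log W)$ queries on average over $T$.

By Theorem~\ref{thm:formula}, it remains to show that $\E\,\Phi(T)=O(n)$. Fix any root. The block containing it has fewer than $W$ forks, each with a branch inside that block, so they contribute at most $W^2\le n$. All but at most one of the forks at internal nodes of the caterpillar have a single block as a branch, so they contribute at most $2n$. The remaining forks contribute at most the number of pairs of leaves that share a block and have equal weights. That number does not depend on the root, and its expectation is at most $n/2$.
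\end{proof}

\subsection{Hein's algorithm on unit weights}
Theorem~\ref{thm:weights} already answers the question of~\cite{gardiner} negatively for general weights. For Hein's algorithm the answer is negative even for unit weights.

That algorithm inserts each leaf $z$ by finding its anchor points on paths between inserted leaves. Each anchor calculation costs at least one query. The next path is chosen from the topology of the current tree and the places of the earlier anchor points in it. It is assumed here that the insertion order and the tie-breaking also make no use of numerical distances.

\begin{theorem}\label{thm:hein}
There are arbitrarily large unit-weight leaf instances of degree 3 with $\OPT=O(n)$ on which Hein's algorithm, under this assumption, uses $\Omega(n\log n)$ expected queries for a uniform labelling.
\end{theorem}
\begin{proof}
The \emph{comb} on rooted trees $S_1,\dots,S_p$ is the binary tree $(S_1,(S_2,\dots,(S_{p-1},S_p)\cdots))$. Let $m=2^t$ and $s=m^2$. Let $D$ be the comb on $s$ copies of the comb on $s$ leaves. It has $s^2$ leaves and height less than $2s$, and $\sum\min\{|A|,|B|\}\le2s^2$ over its forks.

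For $1\le i\le m$, let $F_i$ be the comb on $3si$ leaves followed by a copy of $D$. Make $F_1,\dots,F_m$ the subtrees at depth $t$ of a complete binary tree, and join one further leaf $\rho$ to the top node. The resulting tree $T$ has $n=m^5+O(m^4)$ leaves.

Fix any root $r$. Set aside the leaves outside the copies of $D$, and those of any $F_j$ containing $r$. There are $O(m^4)$ such leaves. The distances from $r$ to the roots of the other $F_i$ differ by at most $2t\le s$, so their copies of $D$ occupy disjoint ranges of depth. The remaining leaves therefore contribute at most $2ms^2\le 2n$ to $\Phi_r$.

Restore the other leaves one at a time. A leaf raises the contribution of a fork only if, once restored, its branch holds at most half of the fork's leaves in that layer. This happens at no more than $\log_2n$ forks. So $\Phi(T)\le2n+O(m^4\log n)=O(n)$, and $\OPT(T)=O(n)$ by Theorem~\ref{thm:formula}.

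Now root $T$ at $\rho$, and let $\mathcal P$ consist of $\{\rho\}$ and the set of all other leaves. Each of the $t$ levels of the complete binary tree contributes at least $ms^2/2$, so $\Phi(\mathcal P)=\Omega(n\log n)$.

A strategy can simulate an anchor calculation with four questions. The anchor point of $z$ on the path from $x$ to $y$ is the deepest of the three pairwise meets. The internal nodes of the current tree are earlier anchor points, so they are known as nodes of $T$. The order of all these points along the path is then known up to reversal, which one yes/no question settles. The final labelled topology determines $\pi$ after at most $n$ more yes/no questions.

If the expected number of queries is $Q$, then at most $2Q$ are made with probability at least $1/2$. Fix any random bits and the label of $\rho$ so that this remains true. Lemma~\ref{lem:side} gives $\Phi(\mathcal P)=O(n+Q)$.
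\end{proof}

\section{Upper bound for hyperbolic graphs}
A graph is \emph{$\delta$-hyperbolic}~\cite{gromov} if, for every root and all nodes $x,y,z$,
\begin{equation}\label{eq:hyp}
(x|z)\ge\min\{(x|y),(y|z)\}-\delta .
\end{equation}
In this section, $G$ is a $\delta$-hyperbolic node instance of degree at most $k$, where $\delta\ge1$ is an integer. \emph{All implied constants depend only on $k$ and $\delta$.}

Let $b_x(D)$ be the number of nodes in the layer of $x$ within distance $D$ of $x$, including $x$. Define
\[
\Psi_r=\sum_x\ \sum_{y\ne x,\ |y|=|x|}\frac1{b_x(d(x,y))},\qquad \Psi(G)=\max_r\Psi_r .
\]
For fixed $x$, the $j$th closest $y$ contributes at most $1/(j+1)$. So $\Psi(G)\le n\ln n$.

\begin{theorem}\label{thm:graphs}
There is a deterministic algorithm, given only $n$, that correctly infers every node instance. On every $\delta$-hyperbolic node instance $G$ of degree at most $k$, it uses $O(\OPT(G))$ queries, and
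\[
\OPT(G)=\Theta(n+\Psi(G))=O(n\log n).
\]
\end{theorem}
The proof first gives an algorithm that knows $\delta$. Its queries are charged to alternations in a random tree that approximates $G$. The errors of that tree are then treated as side information in Lemma~\ref{lem:side}. Finally, a verification step removes the need to know $\delta$.

\subsection{The query algorithm for known hyperbolicity}
Call $u$ an \emph{ancestor} of $x$ if $|u|+d(u,x)=|x|$. In that case $(u|x)=|u|$. For a node $u$ of depth $g$, let $N(u)$ be the set of nodes of depth $g$ within distance $8\delta$ of $u$ in the subgraph induced by the depths up to $g$. It has $O(1)$ members.

\begin{lemma}\label{lem:geometry}
Let $u$ and $v$ be ancestors of $x$ and $y$ respectively, both of depth $g$.
\begin{enumerate}
\item[(a)] If $(x|y)\ge g$, then $d(u,v)\le4\delta$ and $v\in N(u)$.
\item[(b)] $(x|y)\ge g-d(u,v)/2-2\delta$. In particular, $v\in N(u)$ implies $(x|y)\ge g-6\delta$.
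\end{enumerate}
\end{lemma}
\begin{proof}
Note that $(u|v)=g-d(u,v)/2$. Applying~\eqref{eq:hyp} twice along $x,u,v,y$ gives (b). Applying it twice along $u,x,y,v$ gives the distance bound in (a).

It remains to show that $v\in N(u)$. If $g\le2\delta$, use a path through $r$. Otherwise $(u|v)\ge g-2\delta$, so ancestors of $u$ and $v$ at depth $g-2\delta$ are within distance $4\delta$. A shortest path between them stays at depth at most $g$. Extending it to $u$ and $v$ gives length at most $8\delta$.
\end{proof}

\paragraph{Algorithm 2.} Choose the root and the order as in Algorithm 1, and process the layers in turn. When the layer of depth $h$ begins, the subgraph on smaller depths is known. Each processed node $y\ne r$ has a chosen parent, and $y_g$ denotes the ancestor of $y$ at depth $g$ along chosen parents.

For each $x$ of depth $h$ in order, start with $z=r$. While $g=|z|$ is less than $h-1$, perform the following \emph{round}.
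\begin{enumerate}
\item Let $y$ be the most recent earlier node with $|y|\ge g$ and $y_g\in N(z)$. Query $d(x,y)$.
\item Let $g'=\min\{h-1,\ \max\{g+1,\lfloor(x|y)\rfloor\}\}$.
\item If $g'=g+1$, query $x$ against the neighbours of $z$ of depth $g'$. Otherwise query $x$ against $N(y_{g'})$. Replace $z$ by one of these nodes that is at distance $h-g'$ from $x$.
\end{enumerate}
The final $z$ is the parent of $x$. When the whole layer has parents, query each of its nodes $x$ against every $w$ with $|w|\in\{h-1,h\}$ and $w_{h-1}\in N(x_{h-1})$.

The node $y$ exists because $z$ qualifies. The node $z$ is always an ancestor of $x$. If $g'>g+1$, then $g'\le(x|y)\le|y|$, so step 3 finds a new ancestor by Lemma~\ref{lem:geometry}(a). A neighbour $w$ of $x$ with $|w|\le h$ has $(x|w)\ge h-1$, so the same lemma shows that the last queries find all new edges. Hence the algorithm is correct.

\begin{definition}
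A pair $(y,x)$ with $y$ earlier than $x$ is a \emph{record} if $(x|w)<(x|y)$ for every $w$ strictly between them in the order. Its \emph{value} is $(x|y)$. It is \emph{level} if $|x|=|y|$.
\end{definition}
The records $(y,x)$ with a given $x$ have distinct values, all multiples of $1/2$. The lemmas below hold for every root and every order of non-decreasing depth.

\begin{lemma}\label{lem:records}
Algorithm 2 uses $O(n+\#\{\text{records}\})$ queries.
\end{lemma}
\begin{proof}
Each round costs $O(1)$ queries, and all other queries total $O(n)$. Consider a round that is not the last for $x$, so that $g'=\max\{g+1,\lfloor(x|y)\rfloor\}$. By Lemma~\ref{lem:geometry}, $(x|y)\ge g-6\delta$, and every $w$ between $y$ and $x$ has $(x|w)<g$.

Let $t$ be the maximum of $(x|w)$ over $y$ and the nodes between $y$ and $x$. The most recent node attaining it forms a record with $x$, of value $t$. If $(x|y)\ge g$ then $t=(x|y)$, and otherwise $g-6\delta\le t<g$. In both cases $|g'-t|\le6\delta+1$. The integer $g'$ increases from round to round, so each record is charged $O(1)$ times.
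\end{proof}

\subsection{A random approximating tree}
Randomized hierarchical decompositions of hyperbolic spaces were used in~\cite{kl}. The following tree is in that spirit, and is used only in the analysis.

Let $L=10\delta$, and define a tree $R$ on the nodes of $G$, rooted at $r$. If $|u|$ is not a multiple of $L$, the parent of $u$ in $R$ is $u_g$, where $g=L\lfloor|u|/L\rfloor$. If $|u|=g$ is a positive multiple of $L$, its parent is chosen uniformly and independently among the nodes of depth $g-L$ within distance $4\delta$ of $u_{g-L}$.

Each node has $O(1)$ children in $R$, and no layer contains a node and one of its proper ancestors in $R$. For a multiple $g\le|x|$ of $L$, let $x^g$ be the ancestor of $x$ in $R$ with $|x^g|=g$. Meets are now taken in $R$, while depths are still measured in $G$. Write $m(x,y)=|x\wedge y|$.

\begin{lemma}\label{lem:tree}
For all $x\neq y$, $m(x,y)\le(x|y)+L$ always, and $\E\,|m(x,y)-(x|y)|\le\alpha$ for a constant $\alpha>0$.
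\end{lemma}
\begin{proof}
First, $d(x^g,x_g)\le8\delta$, by downward induction on $g$. For the largest $g$ the two nodes coincide. If the bound holds at $g\ge L$, then $(x^g|x_g)\ge g-L$. By Lemma~\ref{lem:geometry}(a), $(x^g)_{g-L}$ is within $4\delta$ of $x_{g-L}$. By construction it is also within $4\delta$ of $x^{g-L}$, which completes the induction.

For $g=m(x,y)$, which is a multiple of $L$, this gives $d(x_g,y_g)\le16\delta$. So $(x|y)\ge g-L$ by Lemma~\ref{lem:geometry}(b).

Next, expose the random choices from the deepest layer upward. Let $g\le(x|y)$ be a positive multiple of $L$, and suppose $x^g\ne y^g$. Then $d(x^g,y^g)\le8\delta+4\delta+8\delta$, so $(x^g|y^g)\ge g-L$. By Lemma~\ref{lem:geometry}(a), both nodes can choose $(x^g)_{g-L}$ as their parent. Each has $O(1)$ choices, so both do so with probability at least some constant $p>0$. Hence
\[
\Pr[m(x,y)<(x|y)-(j+1)L]\le(1-p)^j\qquad(j\ge0),
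\]
and the bound on the expectation follows.
\end{proof}

Let $\beta=24\alpha$, and say that $R$ \emph{captures} $(y,x)$ if $m(x,y)\ge(x|y)-\beta$. Each pair fails to be captured with probability at most $1/24$. So for any fixed set of pairs,
\begin{equation}\label{eq:capture}
\Pr[R\text{ captures at least half of the set}]\ge11/12 .
\end{equation}

\subsection{Counting records}
The first count resembles the linear bound on well-separated pairs in doubling metrics~\cite{hm}.

\begin{lemma}\label{lem:cross}
The number of records that are not level is $O(n)$.
\end{lemma}
\begin{proof}
Let $(y,x)$ be such a record, with $|x|=h$. Then $|y|=h-1$. Otherwise the parent of $x$ would lie between them and have the larger product $h-1$ with $x$.

Fix an $R$ that captures at least half of these records. Group the captured ones by $h$ and by $v=x\wedge y$. The pairs from a set of $j$ nodes in a rooted tree have fewer than $j$ distinct meets. Applying this to each two consecutive layers shows that there are at most $2n$ groups.

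In one group, all values lie in $[\,|v|-L,\ |v|+\beta\,]$, so each $x$ occurs $O(1)$ times. It remains to show that only $O(1)$ nodes $x$ occur. Let $g$ be the least multiple of $L$ that is at least $|v|+\beta+L$. In $R$, the node $v$ has $O(1)$ descendants of depth at most $g$, which settles the case $h<g$.

If $h\ge g$, distinct nodes $x$ of the group have distinct ancestors $x^g$. Indeed, suppose that $x'$ is earlier than $x$ and has the same ancestor. Then $(x|x')\ge g-L\ge(x|y)$ by Lemma~\ref{lem:tree}. Since $x'$ lies between $y$ and $x$, this contradicts the definition of a record.
\end{proof}

\begin{lemma}\label{lem:level}
The number of level records is $O(\OPT(G))$.
\end{lemma}
\begin{proof}
Regard the root, the order and the chosen parents as fixed objects in $G$. Let $\Phi_R$ be the value of $\Phi$ for the tree $R$ and the partition into layers of $G$.

First, any $R$ captures $O(n+\Phi_R)$ level records. Let $(y,x)$ be one, of value $t$. Among $y$ and the nodes between $y$ and $x$, let $w$ be the most recent that maximizes $m(x,w)$. Then $w$ is in the layer of $x$. Also, $(w,x)$ is an alternation in $R$, because any node $w'$ of their fork has $m(x,w')\ge m(x,w)$. By Lemma~\ref{lem:tree},
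\[
t-\beta\le m(x,y)\le m(x,w)\le(x|w)+L\le t+L .
\]
So each alternation arises from $O(1)$ records, and~\eqref{eq:inside} gives the claim.

Now run a competitor of cost $Q$ on a fresh uniform labelling $\pi$, with $R$ independent of this run. A strategy that knows $R$ and the layer of each label can answer a query $d(x,y)$ as follows. One meet question gives $m=m(x,y)$. It then asks whether $(x|y)$ equals $m$, $m+\frac12$, $m-\frac12$, $m+1$, and so on. This takes at most $4|m-(x|y)|+2$ questions in all.

The queried pairs do not depend on $R$. By Lemma~\ref{lem:tree}, the total number $Z$ of questions has $\E Z\le(4\alpha+2)Q$. By Markov's inequality and~\eqref{eq:capture}, the following three events hold together with probability at least $\frac23-\frac1{12}-\frac1{12}=\frac12$:
\begin{itemize}
\item the competitor is correct;
\item $Z\le12(4\alpha+2)Q$;
\item $R$ captures at least half of the level records.
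\end{itemize}
Fix $R$, the random bits and the assignment of labels to layers so that this probability is still at least $1/2$. This $R$ captures at least half of the level records.

A correct output determines $\pi$ up to an automorphism of $G$ that fixes $r$. There are at most $k^n$ of these, since each node must map to a neighbour of the image of its parent. So $O(n)$ more yes/no questions identify $\pi$. Lemma~\ref{lem:side} gives $\Phi_R=O(n+Q)$, and Lemma~\ref{lem:linear} completes the proof.
\end{proof}

\subsection{Unknown hyperbolicity}
\begin{lemma}\label{lem:verify}
Given the labelled graph $G$ and $\delta$, one can find $O(n+\Psi(G))$ pairs such that $G$ is the only connected unweighted graph on its nodes with the same distances on those pairs.
\end{lemma}
\begin{proof}
Fix a root and parents. For nodes in one layer,~\eqref{eq:hyp} reads
\begin{equation}\label{eq:ultra}
d(x,z)\le\max\{d(x,y),d(y,z)\}+2\delta .
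\end{equation}
For an integer $D$ with $6\delta\le D\le2|x|$, call $x$ \emph{light at $D$} if $b_x(D+2\delta)\ge2b_x(D-2\delta-1)$. In that case, the terms of $\Psi_r$ for this $x$ with $|d(x,y)-D|\le2\delta$ sum to at least $1/2$. So there are $O(\Psi_r)$ light pairs $(x,D)$.

Select all pairs containing $r$ and all pairs at distance at most $6\delta$. Whenever $x$ is light at $D$, also select $(x,z)$ for every $z$ within distance $4\delta+3$ of $x_g$, where $g=\lfloor|x|-D/2\rfloor$. This gives $O(n+\Psi_r)$ pairs.

Let $G'$ agree with $G$ on these pairs. It contains every edge of $G$ and has the same layers. Suppose it has an extra edge $xw$, where $|w|\in\{|x|,|x|+1\}$. Then $d(x,w)>6\delta$. Let $y=w_{|x|}$. The nodes $x$ and $y$ share a layer, are within distance 2 in $G'$, and have distance $D\ge6\delta$ in $G$.

By~\eqref{eq:ultra}, the balls of radius $D-2\delta-1$ about $x$ and $y$ in their layer are disjoint. Both lie within distance $D+2\delta$ of each of $x$ and $y$. So the centre of the smaller ball is light at $D$; by symmetry, let it be $x$.

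Put $g=\lfloor|x|-D/2\rfloor=\lfloor(x|y)\rfloor$ and $z=y_{g+3}$, which exists since $D\ge6$. By Lemma~\ref{lem:geometry}(a), $(x,z)$ was selected. Now $d(y,z)<D/2-2$, so $d(x,z)>D/2+2$. In $G'$ the distance from $x$ to $z$ is at most $2+d(y,z)<D/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
By Lemmas~\ref{lem:linear}, \ref{lem:records}, \ref{lem:cross} and~\ref{lem:level}, Algorithm 2 uses $O(\OPT(G))$ queries on every labelling.

Fix a root and order each layer uniformly at random. A pair $(y,x)$ in one layer is a record exactly when $y$ immediately precedes $x$ among the nodes counted by $b_x(d(x,y))$. This has probability $1/b_x(d(x,y))$. So $\Psi_r$ is the expected number of level records, and $\Psi(G)=O(\OPT(G))$ by Lemma~\ref{lem:level}. Conversely, under a uniform labelling, Algorithm 2 orders each layer uniformly, given its root. By Lemmas~\ref{lem:records} and~\ref{lem:cross}, it is a competitor of cost $O(n+\Psi(G))$. Together with Lemma~\ref{lem:linear}, this proves the formula.

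Finally, interleave runs of Algorithm 2 with the guesses $\delta'=1,2,\dots$, giving run $\delta'$ one query in every $2^{\delta'}$. Abandon a run if it gets stuck, or if its output is not a connected $\delta'$-hyperbolic graph. Otherwise, let it go on to query the pairs that Lemma~\ref{lem:verify} selects for its output. Stop as soon as some run finds that all of these agree with its output.

That output is correct by Lemma~\ref{lem:verify}. Every finite connected graph is $\delta'$-hyperbolic for some $\delta'$, so the procedure always stops. On $G$, the run with $\delta'=\delta$ succeeds after $O(\OPT(G))$ queries of its own, and the total is at most $2^\delta$ times as large.
\end{proof}

\section{Conclusion}
When distances are hop counts, knowing a hidden tree in advance saves only a constant factor in queries. This holds for all trees when every node can be queried, and for bounded-degree trees when only leaves can be queried. It also holds for node queries on graphs of bounded degree and bounded hyperbolicity. For binary trees with integer weights up to $W\le\sqrt n$, the saving can be a factor of $\Theta(\log W)$ and no more.

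Two questions remain. For unit-weight leaf instances, the bound $24\,\OPT+O(nk)$ leaves open the best ratio when $k$ grows with $n$. For graphs, hyperbolicity is used both in the algorithm and in the lower bound, and it is not known whether a constant ratio is possible on other classes, such as planar graphs of bounded degree.

\end{document}
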